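# How Many Devices Must Lose? Accuracy Versus Fairness in High-Dimensional Gaussian Federated Learning with a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2021) showed that their personalization method, Ditto, reconciles accuracy and fairness in a Gaussian linear model under a Gaussian attack. We ask how far any algorithm can reconcile them in this model when only $m$ of the $K$ devices are benign and the others choose their reports after seeing the benign ones. We measure fairness by the number of benign devices whose gain over local training falls below a given level. For $K=m^r$ with non-integer $r>1$ and dimension $d\gg\log m$, we determine the smallest such number compatible with a given average gain, up to constant factors and a small fixed tolerance in the gains. For $r<2$, accuracy costs nothing in fairness. For $2<r<3$, every algorithm with nearly optimal worst-case accuracy can be forced to leave $\Omega((K/m^2)^{1/8})$ benign devices worse off than under local training, and a polynomial-time algorithm matches this bound. We also give the exponent for larger $r$.

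## 1 Introduction

A device joins a federation to obtain a better model than it could train alone. An adversary can try to lower the average benefit. It can also try to make particular devices lose while the average stays high.

Li et al. (2021) proposed personalization as a defense on both fronts. Their method, Ditto, pulls each local model toward a global model. For Gaussian linear regression, they proved that one regularization strength gives both the most accurate and the fairest of Ditto's solutions. The malicious devices in that analysis draw their parameters independently around the true center, with a larger variance. Their threat model, however, allows arbitrary updates, and their experiments corrupt up to 80% of the devices.

We keep the statistical model and allow every algorithm and every such attack. We also let the attackers far outnumber the benign devices, as they can when identities are cheap (Douceur, 2002). Each device knows that its own data are genuine, but the adversary can make those data look like a member of several populations. A correction that helps in one of these populations hurts in another. Our contributions quantify this conflict:

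- We give an explicit lower bound on the number of benign devices with gain below $h$, for every algorithm with worst-case average gain $g$ (Theorem 1). It holds in every dimension.
- We match this bound up to a constant factor with a convex program, `Quorum` (Theorem 2). This requires $h>0$, $d\gtrsim\log m$, known model parameters, and $K$ at most a small multiple of $m^{N+1}$ for an integer $N\le 1/g$. Both bounds allow a small fixed tolerance in $g$ and $h$.
- For $K=m^r$ with non-integer $r>2$ and $d\gg\log m$, we deduce the exact exponent of the number of devices that must do worse than local training (Corollary 1).

The main difficulty is to show that no attack improves on a simple grid. We prove that, in a suitable limit, the competing explanations of a device's data have the geometry of indicator functions of sets.

## 2 Background & Related Work

**Federated Linear Regression.** We use the isotropic model of Li et al. (2021, Appendix A.2), written in terms of the local least-squares estimates $\widehat w_k\in\mathbb R^d$. Independently for each benign device,
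$$w_k\sim\mathcal N(\theta,\tau^2I_d),\qquad \widehat w_k\mid w_k\sim\mathcal N(w_k,\sigma^2I_d).$$
An *algorithm* is a possibly randomized map from the $K$ reports $\widehat w_k$ to models $v_1,\dots,v_K$. It knows $\sigma>0$, $\tau$ and the number $m$ of benign devices.

Put $\rho=\sigma^2/(\sigma^2+\tau^2)$ and $\varsigma^2=d(\sigma^2+\tau^2)$. We normalize by writing
$$x_k=\widehat w_k/\varsigma,\qquad \bar\theta=\theta/\varsigma,\qquad u_k=x_k-\bar\theta,\qquad v_k=\widehat w_k-\rho\varsigma f_k .$$
For a benign device, $u_k\sim\mathcal N(0,I_d/d)$, and the conditional mean of $w_k$ is $\widehat w_k-\rho\varsigma u_k$. Its *gain* is
$$G_k:=\frac{\mathbb E_\theta\big[\|\widehat w_k-w_k\|^2-\|v_k-w_k\|^2\,\big|\,\text{reports},v_k\big]}{d\rho\sigma^2}=2\langle u_k,f_k\rangle-\|f_k\|^2. \tag{1}$$
Local training has gain $0$, so $G_k<0$ means that collaboration harmed device $k$. An oracle that knows $\theta$ takes $f_k=u_k$ and has expected gain $1$. This oracle is Ditto with global model $\theta$ and the optimal regularization strength.

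**Robustness in Federated Learning.** We consider adversaries that see the benign reports.

**Definition 1 (Robust accuracy).** An *attack* chooses $\theta$ and a benign set $B\subseteq[K]$ of size $m$. It then observes the benign reports and chooses the remaining ones. All its choices may be random. The *robust accuracy* of an algorithm is the infimum over attacks of $\mathbb E\,\frac1m\sum_{k\in B}G_k$.

Allouah et al. (2024) analyze interpolation between a local estimate and a robust aggregate. Duan and Wang (2023) and Tian et al. (2026) prove upper and lower bounds on rates for contaminated multi-task learning. These works assume a benign majority. Managoli et al. (2025) bound the mean squared error of personalized estimation in a Gaussian mixture in terms of the ratio of corrupted to genuine clients.

Malicious majorities are studied in list-decodable and semi-verified learning (Charikar et al., 2017; Chen et al., 2025). The closest precedent for our attack is Steinhardt's (2017) lower bound for semi-random planted clique. It places cliques on the lines of a two-dimensional grid and shows that a member cannot identify its own clique when $m=o(\sqrt K)$. We borrow the idea of overlapping lines, and use grids with more directions and unequal sides.

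**Fairness in Federated Learning.** Li et al. (2021) measure fairness by the variance of the loss across devices, while Mohri et al. (2019) focus on the worst-off device. At the scale of (1), the variance does not register a bounded loss to $o(m)$ devices. We therefore count such devices directly.

**Definition 2 (Fairness).** For a level $h$, let $V(h)=|\{k\in B:G_k<h\}|$. In particular, $V(0)$ is the number of harmed devices.

We know of no earlier bounds on the smallest $V(h)$ attainable at a given robust accuracy.

**Personalized Federated Learning.** In this model, several methods place each $v_k$ on the line through $\widehat w_k$ and one common model. They include Ditto with any robust aggregator, the mean estimator of Allouah et al. (2024), and the shared-center estimator of Duan and Wang (2023). Every such method has robust accuracy at most $1/\lfloor K/m\rfloor+O(m^{-1/2}+d^{-1/2})$ (Appendix A.2). This tends to zero in the regimes of interest here, whereas `Quorum` retains a constant gain.

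## 3 `Quorum`: Personalization with Two Guarantees

Fix an integer $N\ge1$, a target average gain $0<g\le1/N$, and a level $0\le h\le g$. Put $\Delta=(g-h)/2$ and define
$$L_n=\left\lfloor\frac{1-ng}{h+n\Delta^2}\right\rfloor,\qquad J=\max_{0\le n<N}\left(\frac K{m^{n+1}}\right)^{1/L_n}. \tag{2}$$
If $h=0$, then $L_0=\infty$ and the term with $n=0$ equals $1$. The quantity $J$ will be the optimal order of $V(h)$.

For an integer $l\ge1$,
$$l\le L_n\iff ng+lh+nl\Delta^2\le1. \tag{3}$$
At $l=N-n$, the expression in (3) equals $Ng-l\Delta(2-n\Delta)\le1$. Hence $L_n\ge N-n$, and $1\le J\le m$ whenever $m\le K\le m^{N+1}$.

### 3.1 `Quorum` Objective

In high dimension, the benign vectors $u_k$ are nearly orthonormal. The objective protects every group of reports that has this appearance around some center.

Fix an integer $\nu\ge2$ and set
$$\delta=1/\nu,\qquad s=128\nu^4,\qquad j=\lceil2^\nu J\rceil .$$
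For $c\in\mathbb R^d$, let $S_c=\{k:|\|x_k-c\|^2-1|\le\delta^2\}$. Call $k,k'\in S_c$ *neighbors* if $|\langle x_k-c,x_{k'}-c\rangle|>\delta^2$. Each $k\in S_c$ is its own neighbor.

Let $W_c(p)$ be the polytope of probability vectors on $S_c$ that give mass at most $p$ to the neighbors of each $k\in S_c$. A center $c$ is *admissible* if it is an average of $s$ reports and $W_c(s/m)\ne\emptyset$.

A *candidate* $H$ consists of an admissible center $c$, a vector $q$, and a label:

- A *large* candidate has $q\in W_c(s/m)$ and target $g_H=g$.
- A *small* candidate has $q\in W_c(s/j)$ and target $g_H=h$.

A large candidate could be the whole benign population, and a small one could be any $j$ of its members. The objective is
$$\max_{\|f_1\|,\dots,\|f_K\|\le2}\ \min_H\ \Big\{\sum_kq_k\big(2\langle x_k-c,f_k\rangle-\|f_k\|^2\big)-g_H\Big\}. \tag{Quorum}$$
Device $k$ receives $v_k=\widehat w_k-\rho\varsigma f_k$. If there is no candidate, we take $f_k=0$ and regard the value as $+\infty$.

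### 3.2 `Quorum` Solver

There are at most $K^s$ centers. For each one, admissibility and the minimization over $q$ are linear programs. The objective is concave and Lipschitz in $f$, and a minimizing candidate supplies a supergradient. For fixed $\nu$, projected supergradient ascent therefore reaches any fixed accuracy in time polynomial in $K$ and $d$.

### 3.3 Analyzing the Accuracy/Fairness Tradeoff

**Theorem 1 (Lower bound).** *There are $\varepsilon_0,c_0>0$, depending only on $N,g,h$, with the following property. Let $d\ge1$, $m\le K\le m^{N+1}$ and $J\ge1/c_0$. For every algorithm with robust accuracy at least $g-\varepsilon_0$, some attack gives*
$$\mathbb E\,V(h-\varepsilon_0)\ge c_0J .$$
*In addition, whenever $K\ge m^N$, no algorithm has robust accuracy above $1/N$.*

**Theorem 2 (Upper bound).** *Let $h>0$ and $\varepsilon>0$. There are $\nu$ and $C$, depending only on $N,g,h,\varepsilon$, with the following property. Let $m\le K\le m^{N+1}/C$ and $d\ge C\log m$. With probability at least $1-e^{-d/C}$, for all malicious reports simultaneously, `Quorum` satisfies*
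$$\frac1m\sum_{k\in B}G_k\ge g-\varepsilon\qquad\text{and}\qquad V(h-\varepsilon)\le CJ .$$
*Its robust accuracy is also at least $g-\varepsilon$.*

**Corollary 1 (Number of harmed devices).** *Fix a non-integer $r>2$, put $N=\lfloor r\rfloor$, and let $0<g\le1/N$. Let $m\to\infty$ with $K=\lfloor m^r\rfloor$ and $d/\log m\to\infty$. Fix a sufficiently small $\varepsilon>0$. Among algorithms with robust accuracy at least $g-\varepsilon$, the smallest worst-case value of $\mathbb E\,V(0)$ is $\Theta(m^{\gamma(g)})$, where*
$$\gamma(g)=\max_{1\le n<N}\frac{r-1-n}{\lfloor4(1-ng)/(ng^2)\rfloor}.$$

The following table evaluates Corollary 1 at the largest possible accuracy, $g=1/N$.

| Network size $K=m^r$ | Accuracy $g$ | Order of the number of harmed devices |
|---|---|---|
| $2<r<3$ | $1/2$ | $(K/m^2)^{1/8}$ |
| $3<r<4$ | $1/3$ | $\max\{(K/m^2)^{1/24},\ (K/m^3)^{1/6}\}$ |
| $4<r<5$ | $1/4$ | $\max\{(K/m^2)^{1/48},\ (K/m^3)^{1/16},\ (K/m^4)^{1/5}\}$ |

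**Observations.** In the high-dimensional regime, these results have the following consequences.

- If $K=o(m^2)$, the two goals are compatible. Take $N=g=1$ and any $h\in(0,1]$. Then $J=(K/m)^{1/\lfloor1/h\rfloor}$, and the proof of Theorem 1 gives this lower bound without any accuracy assumption.
- If $r>2$, they conflict. Local training harms nobody, but any fixed positive robust accuracy exposes polynomially many devices to harm. For fixed $r$ and small $g$, the exponent is of order $g^2$.
- The conflict is limited. Since $\lfloor4N(N-n)/n\rfloor\ge4(N-n)$, we have $\gamma(1/N)<1/4$. Taking $N-n=\lfloor\sqrt N\rfloor$ shows that $\gamma(1/N)\to1/4$ as $r\to\infty$.

**Intuition for the Bounds.** The attack places the reports on a grid with $n$ long and $l$ short directions. A device cannot tell which line through it is benign, so it faces $n+l$ nearly orthonormal explanations of its own noise. One correction can earn $g$ in every long direction and $h$ in every short direction exactly when (3) holds. The adversary takes $l=L_n+1$ and makes the short sides as long as its $K$ identities permit.

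A better attack might use negatively correlated explanations, so that helping one population hurts another even more. We rule this out by a random walk that repeatedly resamples a report within a candidate. Because there are only $K$ reports, the endpoint can be correlated with only boundedly many steps. This forces the limiting conditional-expectation operators to commute. The explanations then become indicator functions of sets, for which we construct the correction explicitly.

The passage from a finiteness property to commuting projections is inspired by Chevalier and Hrushovski (2021). Füredi's (1983) intersection-semilattice lemma is a combinatorial analogue. Our regularization step is an energy increment in the style of Frieze and Kannan (1999). We use no results from these papers.

## 4 Conclusion and Future Work

For Ditto's isotropic Gaussian model in high dimension, we have determined how many benign devices must fall below a given gain in exchange for a given robust accuracy. The constants in Theorem 2 come from a compactness argument and are not explicit, so `Quorum` shows what is attainable but is not a practical method. We have not determined the frontier for the variance of the loss, or the behavior for $g>1/(N+1)$ when $K$ is a constant fraction of $m^{N+1}$. Unequal designs, and guarantees at several levels $h$ at once, are also open.

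# Appendix

**Contents.** Section A proves the lower bounds. Section B records two properties of candidates. Section C bounds the value of the objective. Section D proves Theorem 2 and Corollary 1.

## A Lower Bounds

### A.1 Proof of Theorem 1

Let $n$ attain the maximum in (2). We take $c_0<1$, so $J>1$ and $L_n$ is finite. Put $l=L_n+1$ and $j_0=\lfloor J/l\rfloor$. For small enough $c_0$, we have $J/(2l)\le j_0\le m$.

**The reports.** In $[m]^{n+l}$, call the first $n$ coordinates *long* and the others *short*. Let $\Gamma$ be the set of points with at most one short coordinate above $j_0$. Its *core* is the set of points with none. Every axis-parallel line through a core point lies in $\Gamma$, and
$$|\Gamma|\le l\,m^{n+1}j_0^{\,l-1}\le m^{n+1}J^{L_n}=K .$$
Identify $\Gamma$ with a set of devices, and let the remaining devices report $0$. Draw independent vectors $z_{a,t}\sim\mathcal N(0,I_d/d)$ for $a\in[n+l]$ and $t\in[m]$. Set
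$$x_i=\sum_az_{a,i_a}\qquad(i\in\Gamma).$$

**The attacks.** Choose a uniform core point $i$, independently of the $z$'s. In attack $a$, the benign set is the line through $i$ in direction $a$, and $\bar\theta=\sum_{b\ne a}z_{b,i_b}$.

Given $i$ and the vectors $z_{b,t}$ with $b\ne a$, the benign reports are independent $\mathcal N(\bar\theta,I_d/d)$. Every other report in $\Gamma$ is a benign report plus a known shift. So this is a valid attack.

The reports do not depend on $a$, and hence neither does $f_i$. Under attack $a$, device $i$ has gain
$$G^{(a)}=2\langle z_{a,i_a},f_i\rangle-\|f_i\|^2 .$$
For any probability vector $p$, completing the square gives
$$\sum_ap_aG^{(a)}\le\Xi:=\Big\|\sum_ap_az_{a,i_a}\Big\|^2,\qquad\mathbb E\,\Xi=\|p\|^2. \tag{4}$$

**The weights.** For long $a$, let $g_a=g$ and $p_a=(1+l\Delta)/(n+l)$. For short $a$, let $g_a=h$ and $p_a=(1-n\Delta)/(n+l)$. Then $p$ is a probability vector, and by (3),
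$$\vartheta:=\sum_ap_ag_a-\|p\|^2=\frac{ng+lh+nl\Delta^2-1}{n+l}>0 .$$
Choose $\varepsilon_0\le\vartheta/2$ for each of the finitely many possible $n$.

A long line through $i$ lies entirely in the core, and $i$ is uniform on it. The accuracy assumption therefore gives $\mathbb E\,G^{(a)}\ge g-\varepsilon_0$ for long $a$. Consequently,
$$Y:=\sum_{a\text{ long}}p_aG^{(a)}+\sum_{a\text{ short}}p_a(h-\varepsilon_0)$$
satisfies $\mathbb EY\ge\|p\|^2+\vartheta/2$.

Let $\mathcal E$ be the event that $G^{(a)}<h-\varepsilon_0$ for some short $a$. Outside $\mathcal E$, (4) gives $Y\le\Xi$. In all cases,
$$Y\le\sum_{a\text{ long}}p_a\|z_{a,i_a}\|^2+\sum_{a\text{ short}}p_a,$$
and the right side has second moment at most $3$. By Cauchy–Schwarz, $\mathbb EY\le\|p\|^2+\sqrt{3\Pr(\mathcal E)}$. Thus $\Pr(\mathcal E)\ge\vartheta^2/12$.

Some short $a$ therefore has $\Pr(G^{(a)}<h-\varepsilon_0)\ge\vartheta^2/(12l)$. Under attack $a$, the point $i$ is uniform among the $j_0$ benign core points. Hence
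$$\mathbb E\,V(h-\varepsilon_0)\ge\frac{j_0\vartheta^2}{12l}\ge\frac{\vartheta^2}{24l^2}\,J .$$

For the last assertion of the theorem, use the grid $[m]^N$ with all directions long, and apply (4) with uniform $p$. ∎

**Remark.** The attack can be carried out by poisoning labels. Regression residuals are independent of $(w_k,\widehat w_k)$ and have a known law, so the adversary can build a full dataset around each fabricated report. The lower bound therefore also covers multi-round protocols that use the raw data.

### A.2 Methods with One Common Model

Form $\lfloor K/m\rfloor$ independent Gaussian groups of $m$ reports, with centers more than $2R$ apart. Declare a uniformly random group benign.

Let $z$ be the normalized common model. Since $f_k$ is parallel to $x_k-z$, (1) gives $G_k\le\langle u_k,y_k\rangle^2$, where $y_k$ is the unit vector in that direction. For a group with center $\bar\theta$, write $\Sigma=\frac1m\sum_ku_ku_k^\top$. Its average gain is at most $\operatorname{tr}\Sigma$.

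All groups but at most one satisfy $\|\bar\theta-z\|\ge R$. For such a group, $y_k$ is within $2\|u_k\|/R$ of the unit vector along $\bar\theta-z$. Its average gain is then at most
$$2\|\Sigma\|_F+\frac8{mR^2}\sum_k\|u_k\|^4 .$$
We have $\mathbb E\|\Sigma\|_F^2\le3/m+1/d$ and $\mathbb E|\operatorname{tr}\Sigma-1|\le\sqrt{2/(md)}$. Averaging over the groups and letting $R\to\infty$ proves the bound stated in Section 2. ∎

## B Properties of Candidates

**Lemma 1.** *If $q\in W_c(p)$, then $q_k\le p$ for all $k$, and for every $\|y\|\le1$,*
$$q\{k:|\langle y,x_k-c\rangle|>2\delta\}\le p/\delta^2 .$$

*Proof.* The first claim holds because $k$ is its own neighbor. For the second, let $T$ be the displayed set and $t=q(T)$. With suitable signs,
$$4\delta^2t^2\le\Big\|\sum_{k\in T}\pm q_k(x_k-c)\Big\|^2\le\delta^2t^2+2pt .$$
The last step treats non-neighboring and neighboring pairs separately. Hence $t\le p/\delta^2$. ∎

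**Lemma 2.** *Suppose that $m\ge s$ and*
$$|\langle u_k,u_{k'}\rangle-\mathbf 1_{k=k'}|\le1/s\qquad\text{for all }k,k'\in B. \tag{5}$$
*Let $c$ be the average of $s$ distinct benign reports. Then $\|c-\bar\theta\|\le\delta^2/8$, and the uniform distribution on any nonempty $T\subseteq B$ lies in $W_c(s/|T|)$. In particular, $c$ is admissible.*

*Proof.* By (5), $\|c-\bar\theta\|^2\le2/s=\delta^4/64$. It follows that $B\subseteq S_c$.

Fix any $k\in S_c$, and let $y$ be the unit vector along $x_k-c$. Each benign neighbor $k'$ of $k$ has $|\langle y,x_{k'}-c\rangle|>\delta^2/2$, and so $|\langle y,u_{k'}\rangle|>\delta^2/4$. If there are $t$ such neighbors, then with suitable signs
$$8t^2/s=t^2\delta^4/16\le\Big\|\sum\pm u_{k'}\Big\|^2\le t+t^2/s .$$
Hence $t\le s$, which proves the claim. ∎

## C The Value of the `Quorum` Objective

In this section $h>0$, so every $L_n$ is finite. We prove the following deterministic statement.

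**Proposition 1.** *Fix $\varepsilon>0$. For all sufficiently large $\nu$, the value of (Quorum) is at least $-\varepsilon$ for every $d$, every $m\le K\le2^{-\nu}m^{N+1}$, and all reports $x_1,\dots,x_K$.*

Section C.1 solves the problem for set systems. Sections C.2–C.5 reduce the general case to that one.

### C.1 Set Systems

Let each index $a\in[M]$ be labeled large or small, with target $g_a=g$ or $g_a=h$ respectively. A list of indices is *within budget* if it has $n$ large and $l-1$ small entries, where $n<N$ and $l\le L_n$.

**Lemma 3.** *Let $A_1,\dots,A_M$ be sets of measure $1$ in a measure space with measure $\mu$. Call $(a_0,\dots,a_t)$ a chain if $\mu(A_{a_i}\setminus\bigcup_{i'<i}A_{a_{i'}})>0$ for all $i$. Suppose that $(a_1,\dots,a_t)$ is within budget for every chain. Then*
$$\int\Big(\frac1M\sum_a\mathbf 1_{A_a}\Big)^2d\mu\ge\frac1M\sum_ag_a .$$

*Proof.* It suffices to find a function $\phi$ such that
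$$2\int_{A_a}\phi-\int\phi^2\ge g_a\qquad\text{for all }a. \tag{6}$$
Averaging (6) over $a$ and completing the square then gives the claim.

Let $\Omega_1$ be the union of the large sets, and let $\Omega_2$ be the rest of $\bigcup_aA_a$. Let $\kappa$ be the maximum of $\mu(A_a\cap\Omega_2)$ over all $a$. We ignore null sets.

If $\kappa=0$, cover $\Omega_1$ greedily by a chain of large sets. The chain has at most $N$ members, so $\mu(\Omega_1)\le N$. Then $\phi=\mathbf 1_{\Omega_1}/N$ satisfies (6).

Now let $\kappa>0$. Start a chain with a small set attaining $\kappa$. Append large sets, say $n$ of them, until $\Omega_1$ is covered. Then append small sets, say $l-1$ of them, until $\Omega_2$ is covered. We obtain
$$n<N,\qquad l\le L_n,\qquad\mu(\Omega_1)\le n+1-\kappa,\qquad\mu(\Omega_2)\le l\kappa .$$

For $t>0$, take $\phi=t/\kappa$ on $\Omega_1$ and $\phi=(t-\Delta)_+/\kappa$ on $\Omega_2$. Its integral over a large set is $t/\kappa$. Its integral over a small set is at least $t/\kappa-\Delta$. Since $h=g-2\Delta$, (6) follows from
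$$\frac{2t}\kappa-\frac{(n+1-\kappa)t^2}{\kappa^2}-\frac{l(t-\Delta)_+^2}\kappa\ge g. \tag{7}$$
Multiplying by $\kappa/t$ turns (7) into $\chi(t)\ge\Phi(t/\kappa)$, where
$$\chi(t)=2+t-\frac{l(t-\Delta)_+^2}t,\qquad\Phi(z)=\frac gz+(n+1)z .$$
The function $\chi$ is concave, with $\chi(0+)=2$. The function $\Phi$ decreases until $z_0=\sqrt{g/(n+1)}$, where it attains its minimum $2\sqrt{(n+1)g}\le2$.

Let $t_1=(1+l\Delta)/(n+l)$, which is at least $\Delta$. At $\kappa=1$ and $t=t_1$, the left side of (7) equals
$$\frac{1+2l\Delta-nl\Delta^2}{n+l},$$
and this is at least $g$ by (3). Thus $\chi(t_1)\ge\Phi(t_1)$. For general $\kappa\in(0,1]$ there are two cases.

- If $t_1/\kappa\le z_0$, take $t=t_1$. Then $\Phi(t_1/\kappa)\le\Phi(t_1)\le\chi(t_1)$.
- Otherwise take $t=\kappa z_0<t_1$. By concavity, $\chi(t)\ge\min\{2,\chi(t_1)\}\ge\Phi(z_0)$. ∎

### C.2 Regularizing a Counterexample

Suppose that Proposition 1 fails along a sequence $\nu\to\infty$. All limits below are taken along this sequence or a subsequence. Note that $m\ge2^{\nu/N}$ and $j\ge2^\nu$.

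Apply the minimax theorem to the finitely many candidates whose $q$ is a vertex of its polytope. It gives a distribution on candidates against which every $f$ has expected objective below $-\varepsilon$. Draw $H$ from this distribution, draw $I\sim q$, and put $U=x_I-c$. The choice $f_k=\mathbb E[U\mid I=k]$ is feasible, so
$$\mathbb E\|\mathbb E[U\mid I]\|^2<\mathbb Eg_H-\varepsilon .$$

Fix $M=\lceil4/\varepsilon\rceil$. Given $I$, draw independent copies $H_1,\dots,H_M$ from the conditional law of $H$. Write $C_a$ for their centers and $g_a$ for their targets, and put $X=x_I$ and $U_a=X-C_a$. Since $\|U\|^2\le2$,
$$\mathbb E\Big\|\frac1M\sum_aU_a\Big\|^2\le\mathbb E\|\mathbb E[U\mid I]\|^2+\frac2M<\mathbb Eg_H-\frac\varepsilon2 .$$
The targets are at most $1$. Hence, with probability at least $\varepsilon/4$,
$$\Big\|\frac1M\sum_aU_a\Big\|^2\le\frac1M\sum_ag_a-\frac\varepsilon4. \tag{8}$$

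We work on the finite probability space of $(I,H_1,\dots,H_M)$. Let $\mathcal P_a$ be the partition generated by $H_a$. For a random vector $W$ and a partition $\mathcal P$, define
$$\operatorname{dev}(W\mid\mathcal P)=\max_Y\mathbb E|\langle Y,W\rangle|,$$
where $Y$ ranges over $\mathcal P$-measurable vectors with $\|Y\|\le1$. Similarly, with $Y$ ranging over such $\mathcal P_a$-measurable vectors, define
$$p_a=\max_Y\Pr(|\langle Y,U_a\rangle|>2\delta).$$
Both maxima can be taken cell by cell. By Lemma 1, $p_a\le s/(\delta^2m)$ on the cells where $H_a$ is large, and $p_a\le s/(\delta^2j)$ on the cells where it is small.

A *modification of cost $D$* either splits every cell of a partition into at most $D$ cells, or conditions on an event of probability at least $1/D$. It increases each of the quantities above by a factor of at most $D$. For conditioning, this is immediate. For splitting, a newly measurable $Y$ agrees at each point with one of $D$ previously measurable vectors. Costs multiply under composition.

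First condition on (8) and on the most likely pattern of labels. This costs at most $2^{M+2}/\varepsilon$. Pass to a subsequence on which the pattern is constant. From now on, the labels are fixed and (8) holds at every point.

We index further random vectors by words $\alpha$ over the alphabet $[M]$. We write $a\alpha$ for the word obtained by prefixing the letter $a$.

**Lemma 4.** *For every integer $R\ge1$, there are modifications of total cost at most a constant $D(M,R)$, and random vectors $X_\alpha$ for $|\alpha|\le R$, such that:*

1. *$X_\emptyset=X$, and $\|X_\alpha-X\|\le4|\alpha|$.*
2. *$X_{a\alpha}$ is $\mathcal P_a$-measurable, and $\operatorname{dev}(X_\alpha-X_{a\alpha}\mid\mathcal P_a)\le1/R$.*
3. *Each $\langle X_\alpha-X,X_\beta-X\rangle$ varies by at most $1/R$ over the probability space.*

*Proof.* Process the nonempty words in order of length. For the word $a\alpha$, put
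$$W=X_\alpha-C_a,\qquad W'=W-\mathbb E[W\mid\mathcal P_a].$$
Then $\|W\|\le4|\alpha|+2\le4R$.

Let $\eta>0$ be a tolerance. If $\operatorname{dev}(W'\mid\mathcal P_a)>\eta$, take a maximizing $Y$ and split each cell in two according to the sign of $\langle Y,W'\rangle$. By Cauchy–Schwarz, the conditional expectation of $W'$ on the new partition has $L^2$ norm greater than $\eta$. So $\mathbb E\|\mathbb E[W\mid\mathcal P_a]\|^2$ increases by more than $\eta^2$.

Update $W'$ and repeat. The process stops after at most $16R^2/\eta^2$ splits. Then set $X_{a\alpha}=C_a+\mathbb E[W\mid\mathcal P_a]$, and keep this vector fixed from then on. It satisfies property 1.

After all words are processed, divide the range of each inner product in property 3 into intervals of length $1/R$. Condition on the most likely choice of intervals. The cost of this step depends only on $M$ and $R$.

Finally, choose the tolerances in reverse order of processing. For each word, take $\eta$ so small that $\eta$ times the cost bound for all later modifications is at most $1/R$. This gives property 2. ∎

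### C.3 The Limiting Projections

Apply Lemma 4 with $R\to\infty$ so slowly that $D(M,R)\le\nu$. Since $s/\delta^2=128\nu^6$, for large $\nu$ we have
$$p_a\le\nu^8/m\quad(a\text{ large}),\qquad p_a\le\nu^8/j\quad(a\text{ small}). \tag{9}$$
In particular, $\operatorname{dev}(U_a\mid\mathcal P_a)\le2\delta+2p_a\to0$.

For any $W$, we have $\mathbb E\|\mathbb E[W\mid\mathcal P]\|\le\operatorname{dev}(W\mid\mathcal P)$. Together with boundedness, this gives
$$X_{a\alpha}-\mathbb E[X_\alpha\mid\mathcal P_a]\to0\qquad\text{and}\qquad X_a-C_a\to0\qquad\text{in }L^2. \tag{10}$$

Pass to a subsequence along which all the inner products in property 3 converge. The limits form a positive semidefinite kernel. Hence there is a real Hilbert space $\mathcal H$, densely spanned by vectors $\xi_\alpha$, such that
$$\langle X_\alpha-X,X_\beta-X\rangle\to\langle\xi_\alpha,\xi_\beta\rangle$$
uniformly on the probability space, for each $\alpha$ and $\beta$.

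Put $e_a=-\xi_a$. By (10), $\mathbb E\langle U_a,U_b\rangle\to\langle e_a,e_b\rangle$. Thus $\|e_a\|=1$, and (8) gives
$$\Big\|\frac1M\sum_ae_a\Big\|^2\le\frac1M\sum_ag_a-\frac\varepsilon4. \tag{11}$$

Define $Q_a\xi_\alpha=\xi_{a\alpha}-\xi_a$. By (10), this map is the limit of conditional expectation given $\mathcal P_a$ on each finite linear combination of the $\xi_\alpha$. It is therefore well defined, contractive, symmetric and idempotent. So it extends to an orthogonal projection on $\mathcal H$, with
$$Q_ae_a=0,\qquad\xi_{a\alpha}=Q_a\xi_\alpha-e_a. \tag{12}$$

### C.4 Counting Active Steps

For a sequence $a_0,\dots,a_t$, put $\alpha_i=a_{i-1}\cdots a_0$, with $\alpha_0$ empty. Call step $i$ *active* if
$$\Lambda_i:=\langle\xi_{\alpha_i}-\xi_{a_i},e_{a_i}\rangle=1+\langle\xi_{\alpha_i},e_{a_i}\rangle\ne0 .$$

**Lemma 5.** *For every sequence, the list of indices $a_i$ at the active steps $i\ge1$ is within budget.*

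*Proof.* Assume $t\ge1$, since the empty list is within budget. We run a random walk on the probability space.

Draw $\omega_{t+1}$ from the probability measure. For $i=t,\dots,1$, draw $\omega_i$ from the conditional law on the cell of $\mathcal P_{a_i}$ that contains $\omega_{i+1}$. All the $\omega_i$ have the same marginal law. The center $c=C_{a_0}(\omega_1)$ is admissible, so we can finally draw an index $I'$ from a fixed member of $W_c(s/m)$.

Write $Z=X(\omega_{t+1})$ and $Y_i=U_{a_i}(\omega_i)$. Each draw moves the current report by at most $4$, so $\|x_{I'}-Z\|\le4(t+1)$.

We first show that, for $1\le i\le t$,
$$\langle x_{I'}-Z,Y_i\rangle\to\Lambda_i\quad\text{in probability}. \tag{13}$$
A $\mathcal P_{a_b}$-measurable vector has the same value at $\omega_b$ and $\omega_{b+1}$. Hence the following sum telescopes:
$$\begin{aligned}x_{I'}-Z={}&\big[x_{I'}-C_{a_0}(\omega_1)\big]+(C_{a_0}-X_{a_0})(\omega_1)+\sum_{b=1}^{i-1}(X_{\alpha_b}-X_{\alpha_{b+1}})(\omega_b)\\&+(X_{\alpha_i}-X_{a_i})(\omega_i)+\big[X_{a_i}(\omega_{i+1})-Z\big].\end{aligned}$$
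Take the inner product of each term with $Y_i$.

- The first term gives $o(1)$ by Lemma 1, because $I'$ is drawn after $Y_i$.
- The second gives $o(1)$ by (10).
- For $b<i$, the vector $Y_i$ is known before $\omega_b$ is drawn from its cell. By property 2, term $b$ of the sum contributes at most $2/R$ in expected absolute value.
- The term at $\omega_i$ gives $\Lambda_i+o(1)$, by property 3 and (10).
- The last term is bounded and is known before $\omega_i$ is drawn. It gives $o(1)$ because $\operatorname{dev}(U_{a_i}\mid\mathcal P_{a_i})\to0$.

This proves (13).

Call a cell of $\mathcal P_a$ *good* if, for every $\|y\|\le1$, the conditional probability of $|\langle y,U_a\rangle|>2\delta$ is at most $\nu p_a$. By Markov's inequality, all $t$ cells used by the walk are good with probability at least $1-t/\nu$.

For $k\in[K]$, let $\mathcal E_k$ be the event that these cells are good and
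$$|\langle x_k-Z,Y_i\rangle|>2\delta\|x_k-Z\|\qquad\text{for every active }i\ge1 .$$
By (13), $\mathcal E_{I'}$ holds with probability $1-o(1)$.

For a fixed $k$, the vector $x_k-Z$ is known at the start of the walk. Conditioning on one step at a time gives $\Pr(\mathcal E_k)\le\prod\nu p_{a_i}$, where the product is over the active steps $i\ge1$. Also, given the walk, $I'=k$ has probability at most $s/m$.

Suppose that these active steps have $n$ large and $l-1$ small indices. Summing over $k$ and using (9),
$$1-o(1)\le s\,\nu^{9t}\,\frac K{m^{n+1}j^{\,l-1}} .$$
If $n\ge N$, the fraction is at most $2^{-\nu}$. If $n<N$ and $l-1\ge L_n$, it is at most $(J/j)^{L_n}\le2^{-\nu}$. Both are impossible, because $t$ is fixed and $s$ is polynomial in $\nu$. ∎

### C.5 The Projections Commute

For a word $\alpha=b_1\cdots b_t$, write $Q_\alpha=Q_{b_1}\cdots Q_{b_t}$. Its adjoint $Q_\alpha^*$ corresponds to the reversed word. The next two lemmas use only one consequence of Lemma 5: the number of active steps in a sequence is uniformly bounded.

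**Lemma 6.** *There is $\psi\in\mathcal H$ such that $e_a=(I-Q_a)\psi$ for all $a$. Consequently, $\xi_\alpha=Q_\alpha\psi-\psi$ and $\Lambda_i=\langle Q_{\alpha_i}\psi,e_{a_i}\rangle$.*

*Proof.* Choose a sequence with the largest number of active steps, and let $\alpha^*=a_t\cdots a_0$ be its word. No extension of the sequence has a further active step. Hence $\langle z,e_a\rangle=-1$ for all $a$ and all $z$ in the closed affine hull $\mathcal Z$ of the vectors $\xi_{\beta\alpha^*}$, where $\beta$ ranges over all words.

By (12), $\mathcal Z$ is invariant under each map $z\mapsto Q_az-e_a$. Let $z$ be the unique point of $\mathcal Z$ of least norm. Since $e_a$ is a unit vector in $\ker Q_a$,
$$\|Q_az-e_a\|^2=\|Q_az\|^2+1\le\|z\|^2-\langle z,e_a\rangle^2+1=\|z\|^2 .$$
Thus $Q_az-e_a=z$, and we take $\psi=-z$. The formula for $\xi_\alpha$ follows from (12) by induction. The formula for $\Lambda_i$ then follows from $\langle\psi,e_a\rangle=1$. ∎

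**Lemma 7.** *The projections $Q_1,\dots,Q_M$ commute.*

*Proof.* By Lemma 6, the vectors $Q_\beta\psi$ span a dense subspace of $\mathcal H$.

*Step 1.* We show that, for every letter $a$ and word $\alpha$,
$$Q_aQ_\alpha^*Q_\alpha e_a=0. \tag{14}$$
Put $S=Q_\alpha^*Q_\alpha$, $T=Q_aSQ_a$ and $\zeta=Q_aSe_a$. Fix $y=Q_\beta\psi$.

Consider the sequences that first apply $Q_\beta$ and then alternate between $Q_a$ and $S$. They have boundedly many active steps. So for all large $t$,
$$0=\langle(SQ_a)^ty,e_a\rangle=\langle T^{t-1}y,\zeta\rangle .$$
The operator $T$ is a positive contraction. Its signed spectral measure for the pair $(y,\zeta)$ lives on $[0,1]$, and all its sufficiently high moments vanish. By polynomial approximation, this measure is concentrated at $0$.

However, $\zeta$ lies in the range of $Q_aQ_\alpha^*$, which is orthogonal to $\ker(Q_\alpha Q_a)=\ker T$. So the measure has no mass at $0$ either, and $\langle y,\zeta\rangle=0$. Density gives (14).

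*Step 2.* Let $P_\alpha$ be the projection onto the intersection of the ranges of the $Q_b$ with $b$ in $\alpha$. We prove by induction on the length of $\alpha$ that
$$Q_\alpha\psi=P_\alpha\psi. \tag{15}$$
This is trivial for the empty word. Suppose that it holds for $\alpha=b_1\cdots b_t$. Write $P=P_\alpha$, and fix a letter $a$.

The powers of $Q_\alpha^*Q_\alpha$ converge strongly to the projection onto its fixed space, which is $P$. Each even power has the form $Q_\beta^*Q_\beta$. So (14) gives $Q_aPe_a=0$, that is,
$$Q_aP\psi=Q_aPQ_a\psi. \tag{16}$$

Next put $\beta_i=b_1\cdots b_{i-1}$. By the induction hypothesis and telescoping,
$$\psi-P\psi=\sum_iQ_{\beta_i}e_{b_i}.$$
We have $P=PQ_{b_i}Q_{\beta_i}^*$. Hence, by (14),
$$PQ_aQ_{\beta_i}e_{b_i}=PQ_{b_i}Q_{a\beta_i}^*Q_{a\beta_i}e_{b_i}=0 .$$
Summing over $i$ gives
$$PQ_a\psi=PQ_aP\psi. \tag{17}$$

By (16) and (17), each of the vectors $Q_aP\psi$ and $PQ_a\psi$ is an orthogonal projection of the other. They are therefore equal and lie in the ranges of both $P$ and $Q_a$. Applying $P_{a\alpha}$ shows that they equal $P_{a\alpha}\psi$. This proves (15) for $a\alpha$.

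*Step 3.* By (15), $Q_\alpha\psi$ depends only on the set of letters in $\alpha$. Thus $Q_aQ_bQ_\beta\psi=Q_bQ_aQ_\beta\psi$ for all $\beta$. Density completes the proof. ∎

**Proof of Proposition 1.** For $F\subseteq[M]$, define
$$\psi_F=\prod_{a\in F}(I-Q_a)\prod_{a\notin F}Q_a\,\psi .$$
By Lemma 7, these vectors are orthogonal and sum to $\psi$. Give the point $F$ measure $\mu(\{F\})=\|\psi_F\|^2$, and let $A_a=\{F:a\in F\}$. Lemma 6 gives
$$\langle e_a,e_b\rangle=\mu(A_a\cap A_b),\qquad\Lambda_i=\mu\Big(A_{a_i}\setminus\bigcup_{i'<i}A_{a_{i'}}\Big).$$
Each $A_a$ therefore has measure $1$, and every step of a chain is active. By Lemma 5, the hypothesis of Lemma 3 holds. Lemma 3 gives
$$\Big\|\frac1M\sum_ae_a\Big\|^2\ge\frac1M\sum_ag_a,$$
which contradicts (11). ∎

## D Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Choose $\nu$ so that Proposition 1 holds with tolerance $\varepsilon/4$ and $\delta^2/2\le\varepsilon/4$. Solve (Quorum) to accuracy $\varepsilon/4$. The hypotheses imply $m^N\ge C$, so we can take $C$ large enough that $C\ge2^\nu$ and $m\ge s$.

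Each inner product in (5) is an average of $d$ independent subexponential variables. By Bernstein's inequality and a union bound, (5) fails with probability at most $2m^2e^{-c_1d/s^2}$, for an absolute constant $c_1>0$. For large $C$, this is at most $e^{-d/C}$.

Assume (5), and take $c$ from Lemma 2. The uniform distribution on $B$ gives a large candidate. The uniform distribution on any $j$ benign devices gives a small one. Replacing $c$ by $\bar\theta$ changes each gain by at most $4\|c-\bar\theta\|\le\varepsilon/4$.

The average gain is therefore at least $g-3\varepsilon/4$ on $B$, and at least $h-3\varepsilon/4$ on every set of $j$ benign devices. Hence
$$V(h-\varepsilon)\le j-1\le2^\nu J\le CJ .$$

Finally, $G_k\ge-4\|u_k\|-4$ always holds. By Cauchy–Schwarz, the failure of (5) lowers the expected average gain by $O(e^{-d/(2C)})=O(m^{-1/2})$. For large $C$, this is at most $\varepsilon/4$, which gives the claim about robust accuracy. ∎

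**Proof of Corollary 1.** At $h=0$, we have $L_n=\lfloor4(1-ng)/(ng^2)\rfloor$ for $n\ge1$. So $J=\Theta(m^{\gamma(g)})$, which tends to infinity. Theorem 1 gives the lower bound for every $\varepsilon\le\varepsilon_0$.

For the upper bound, assume $\varepsilon<g$ and put $g'=g-\varepsilon/2$. The function $4(1-ng)/(ng^2)$ is strictly decreasing on $(0,1/N]$. We can therefore choose $h\in(0,g']$ so small that
$$L_n(g',h)\ge L_n(g,0)\quad(1\le n<N),\qquad\frac{r-1}{\lfloor1/h\rfloor}\le\gamma(g).$$
For these parameters, $J=O(m^{\gamma(g)})$.

Apply Theorem 2 to $(g',h)$ with tolerance $\min\{h,\varepsilon/2\}$. Its hypotheses hold for large $m$, because $r<N+1$ and $d/\log m\to\infty$. The robust accuracy is at least $g-\varepsilon$, and under every attack
$$\mathbb E\,V(0)\le CJ+me^{-d/C}=O(m^{\gamma(g)}).\qquad∎$$
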